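\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\avg}{avg}
\def\bU{\mathbb{U}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bI{\mathbb{I}}
\def\cK{\mathcal{K}}
\def\hd{\widehat{d}}

\title{Consistency of the Anchor-based Maximum Discrepancy\\ from One Random Split}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{anchor-based maximum discrepancy} (AMD) of Zhou, Peng, Tian and Liu measures how much closer one of two distributions is to a third, under the most favorable kernel in a given class. Their main estimation theorem says that a penalized estimator of AMD converges almost surely. Its proof imports the Arcones--Gin\'e uniform law for $U$-processes and then analyzes two optimization problems at length. We give a short proof under the same hypotheses, \emph{including a proof of the uniform law}. We split the sample at random into two parts and observe that the difference of the two within-part sums is linear in the signs defining the split. This replaces decoupling by two uses of Jensen's inequality. One deterministic inequality then handles both optimization problems. Apart from basic probability, the only result used is the bounded differences inequality.
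\end{abstract}

\section{Introduction}

Relative similarity testing asks whether $\bP$ or $\bQ$ better resembles a reference distribution $\bU$. For a fixed kernel, one can compare two maximum mean discrepancies~\cite{Bou}, but the answer may change with the kernel. Zhou et al.~\cite{AMD} therefore learn the kernel and the direction of the comparison together. Their consistency theorem~\cite[Theorem~3]{AMD} justifies this learning step, and it is the subject of this paper.

\textbf{Uniform Convergence Challenge.} Since the kernel depends on the data, the proof needs a $U$-statistic to converge uniformly over the kernel class. The hypothesis controls only a covering number computed on \emph{all pairs of the observed sample}. The usual reductions to independent sums use a second sample, or keep only disjoint pairs, and then need further work to return to this covering number. In~\cite{AMD}, this difficulty is left to a theorem of Arcones and Gin\'e~\cite[Corollary~3.2]{AG}.

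\textbf{Influence of the Penalty.} The estimator solves one problem for each direction, with a penalty computed on augmented data. These data contain midpoints of observations, about which the covering hypothesis says nothing. A proof should therefore avoid uniform control of the penalty.

\textbf{Our Approach.} The argument has two steps.
\begin{itemize}
\item In Step I (Section~\ref{sec:one}), a random split inserts independent signs into the $U$-statistic while keeping the same sample and the same pairs. The assumed cover then applies directly.
\item In Step II (Section~\ref{sec:two}), we compare the learned kernel with an arbitrary fixed kernel. The penalty needs to vanish only at that fixed kernel, and both directions are treated at once.
\end{itemize}
The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:related} credits the earlier ideas on which it draws.

\section{Preliminaries}\label{sec:prelim}

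\textbf{The AMD.} Let $\bU,\bP,\bQ$ be Borel probability measures on $\mathcal{X}\subseteq\mathbb{R}^d$. Let $\cK$ be a class of symmetric kernels with $0\le\kappa\le B$, where $B>0$. We group the observations into i.i.d.\ triples $w_i=(z_i,x_i,y_i)\sim\bU\times\bP\times\bQ$ and put
\[
h_\kappa(w,w')=\tfrac12\big[\kappa(z,x')+\kappa(z',x)-\kappa(z,y')-\kappa(z',y)-\kappa(x,x')+\kappa(y,y')\big].
\]
This function is symmetric, and $|h_\kappa|\le b:=3B/2$. For $m\ge2$, write $\avg$ for the average over the $m(m-1)$ ordered pairs $i\ne j$ in $\{1,\dots,m\}$. The signed discrepancy, its estimator and the AMD are
\[
d(\kappa)=E\,h_\kappa(w_1,w_2),\qquad \hd_m(\kappa)=\avg h_\kappa(w_i,w_j),\qquad D=\|d\|,
\]
where $\|f\|=\sup_{\kappa\in\cK}|f(\kappa)|$. In~\cite{AMD} they are written $d^\kappa(\bU,\bP,\bQ)$, $\hd^{\,\kappa}(Z,X,Y)$ and $d(\bU,\bP,\bQ;\mathcal{F}_\cK)$.

\textbf{Estimation with Augmented Samples.} Given the data, one draws $m$ independent triples
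\[
\big(z,\ (x+y)/2,\ (x'+y')/2\big),
\]
where $z$, $x,x'$ and $y,y'$ are resampled independently from the three observed samples. As in~\cite{AMD}, the kernels are understood to be defined at these midpoints. Let $a_m(\kappa)$ be the statistic $\hd_m(\kappa)$ computed on the augmented triples. For $0\le\lambda<\infty$, the method chooses
\begin{equation}\label{eq:opt}
\kappa_m^s\in\underset{\kappa\in\cK}{\arg\max}\ \big\{s\,\hd_m(\kappa)-\lambda\,a_m(\kappa)^2\big\},\qquad s=\pm1 .
\end{equation}
The inferred direction $F$ is a sign $s$ maximizing $|\hd_m(\kappa_m^s)|$, and the selected kernel is $\kappa_m^*=\kappa_m^F$.

If $\hd_m(\kappa_m^+)=\hd_m(\kappa_m^-)\neq0$, we take $F$ to be the sign of this common value. This convention is implicit in the proof in~\cite{AMD}, which identifies the estimator with $\max_s s\,\hd_m(\kappa_m^s)$. Without it, $F$ would be undetermined even when $\cK$ has one element.

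\textbf{Covering Assumption.} Let $N_m(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\cK$ for the pseudometric
\[
e_m(\kappa,\kappa')=\avg|h_\kappa(w_i,w_j)-h_{\kappa'}(w_i,w_j)| .
\]
The following is Assumption~1 of~\cite{AMD}.

\begin{assumption}\label{ass}
The class $\{h_\kappa:\kappa\in\cK\}$ is measurable, and $m^{-1}\log N_m(\varepsilon)\to0$ in probability for every $\varepsilon>0$.
\end{assumption}

Measurability has its usual role, as in~\cite{AG}. It makes the suprema over $\cK$ below measurable for the completed product measures, so that Fubini's theorem applies to them.

\section{Consistency of the AMD Estimator}

\subsection{Step I: Uniform Convergence from a Random Split}\label{sec:one}

Put $g_{ij}(\kappa)=h_\kappa(w_i,w_j)-d(\kappa)$, so that the uniform error is
\[
\Delta_m=\|\hd_m-d\|=\|\avg g_{ij}\| .
\]
Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the data. They split the sample into two parts, and they satisfy
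\begin{equation}\label{eq:id}
\bI[\sigma_i=\sigma_j=1]-\bI[\sigma_i=\sigma_j=-1]=\frac{\sigma_i+\sigma_j}{2}.
\end{equation}
Thus subtracting the sum within one part from the sum within the other leaves no products $\sigma_i\sigma_j$. This yields the following inequality.

\begin{lemma}\label{lem:split}
$E\Delta_m\le4\,E\|\avg\sigma_i\,g_{ij}\|$.
\end{lemma}

Given the data, the average on the right is a sum of $m$ independent terms. Its tails are exponentially small in $m$, while the net has size $e^{o(m)}$.

\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{ass}, $\Delta_m\to0$ almost surely.
\end{lemma}

\subsection{Step II: Comparison with a Fixed Kernel}\label{sec:two}

The optimality in~\eqref{eq:opt} implies that, for every sample and every $\kappa\in\cK$,
\begin{equation}\label{eq:sandwich}
|d(\kappa)|-\Delta_m-\lambda\,a_m(\kappa)^2\ \le\ F\cdot\hd_m(\kappa_m^*)\ \le\ D+\Delta_m .
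\end{equation}
Letting first $m\to\infty$ and then $|d(\kappa)|\to D$ gives the theorem of Zhou et al.

\begin{theorem}[{\cite[Theorem~3]{AMD}}]\label{thm:main}
Suppose that every $\kappa\in\cK$ is symmetric with values in $[0,B]$, and that Assumption~\ref{ass} holds. For each $0\le\lambda<\infty$,
\[
F\cdot\hd_m(\kappa_m^*)\longrightarrow D\qquad\text{almost surely as } m\to\infty .
\]
\end{theorem}

Together with Lemma~\ref{lem:uniform}, this also gives $F\cdot d(\kappa_m^*)\to D$ almost surely. So if $D>0$, then almost surely the learned direction is correct for the learned kernel for all large $m$.

\section{Comparison of the Proofs}

The table shows what replaces each part of the original argument.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Task & Proof in~\cite{AMD} & Proof here\\
\midrule
Uniform law & cited from $U$-process theory~\cite{AG} & proved from identity~\eqref{eq:id}\\
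Two directions & two separate convergence arguments & one inequality~\eqref{eq:sandwich}\\
Penalty & uniform law invoked on augmented data & tail bound at a fixed kernel\\
Population optimum & taken to be attained & need not be attained\\
\bottomrule
\end{tabular}
\end{center}

The third row also closes a gap. The uniform law in~\cite{AMD} is obtained for the original sample, and Assumption~\ref{ass} does not provide it for the augmented one.

\section{Conclusion}

Strong consistency of the AMD estimator follows from one random split, one concentration inequality and one comparison with a fixed kernel. The proof needs no decoupling inequality, second sample, Hoeffding decomposition or reverse martingale. Step I uses only that the functions $h_\kappa$ are symmetric and uniformly bounded, so it proves the uniform law for any such class satisfying Assumption~\ref{ass}.

\section{Limitation Statement}

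Like the original theorem, Theorem~\ref{thm:main} concerns exact solutions of~\eqref{eq:opt}, and does not say that gradient ascent finds them. We prove the Arcones--Gin\'e law only for bounded classes of order two, which is all the theorem requires. The level and power analyses in~\cite{AMD} concern a separate test sample and do not depend on the consistency theorem. We do not revisit them.

\appendix

\section{Detailed Proofs}\label{app:proofs}

We use the bounded differences inequality~\cite{McD} in the following form. Let $T$ be a function of $m$ independent random variables, and suppose that changing any one argument changes $T$ by at most $4b/m$. Then
\begin{equation}\label{eq:bd}
\Pr(|T-ET|>t)\le2e^{-mt^2/(8b^2)}\qquad\text{for all } t>0 .
\end{equation}
Changing one triple affects $2(m-1)$ of the $m(m-1)$ terms of $\hd_m(\kappa)$, each by at most $2b$. Hence~\eqref{eq:bd} applies to $\Delta_m$. For the same reason it applies to $a_m(\kappa)$, conditionally on the data.

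\subsection{Detailed Proof of Lemma~\ref{lem:split}}

\begin{proof}
Let $S_\pm=\avg\bI[\sigma_i=\sigma_j=\pm1]\,g_{ij}$. Averaging over the signs with the data fixed gives $E_\sigma S_+=\frac14\avg g_{ij}$. By Jensen's inequality,
\[
E\Delta_m\le4\,E\|S_+\| .
\]
Now fix the signs and the triples $w_i$ with $\sigma_i=1$. Then $S_+$ is fixed, while $S_-(\kappa)$ involves only the remaining triples and has mean zero for each $\kappa$. By Jensen's inequality again,
\[
E\|S_+\|\le E\|S_+-S_-\| .
\]
Finally, $S_+-S_-=\avg\sigma_i\,g_{ij}$ by~\eqref{eq:id} and the symmetry $g_{ij}=g_{ji}$.
\end{proof}

\subsection{Detailed Proof of Lemma~\ref{lem:uniform}}

\begin{proof}
Let $R_m(\kappa)=\avg\sigma_i\,h_\kappa(w_i,w_j)$, so that $\avg\sigma_i\,g_{ij}=R_m-d\cdot\frac1m\sum_i\sigma_i$. Since $\|d\|\le b$ and $E|\sum_i\sigma_i|\le\sqrt m$, Lemma~\ref{lem:split} gives
\[
E\Delta_m\le4\,E\|R_m\|+4b/\sqrt m .
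\]
Fix the data. Each $R_m(\kappa)$ has mean zero and changes by at most $2b/m$ when one sign is flipped. Also $|R_m(\kappa)-R_m(\kappa')|\le e_m(\kappa,\kappa')$. Applying~\eqref{eq:bd} at each point of a smallest $\varepsilon$-net, we obtain
\[
\Pr\big(\|R_m\|>2\varepsilon\ \big|\ w_1,\dots,w_m\big)\le2N_m(\varepsilon)\,e^{-m\varepsilon^2/(8b^2)} .
\]
The right side tends to zero in probability by Assumption~\ref{ass}. The left side is at most $1$, so its expectation $\Pr(\|R_m\|>2\varepsilon)$ tends to zero. As $\varepsilon$ is arbitrary and $\|R_m\|\le b$, we get $E\|R_m\|\to0$, and hence $E\Delta_m\to0$. By~\eqref{eq:bd} and the Borel--Cantelli lemma, $\Delta_m-E\Delta_m\to0$ almost surely.
\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:main}}

\begin{proof}
By~\eqref{eq:opt}, for both signs $s$ and every $\kappa\in\cK$,
\begin{equation}\label{eq:basic}
s\,\hd_m(\kappa_m^s)-\lambda\,a_m(\kappa_m^s)^2\ \ge\ s\,\hd_m(\kappa)-\lambda\,a_m(\kappa)^2 .
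\end{equation}
Take $\kappa=\kappa_m^{-s}$ and sum over $s$. The penalties cancel, leaving $\hd_m(\kappa_m^+)\ge\hd_m(\kappa_m^-)$. For real numbers $u>v$, the inequality $|u|\ge|v|$ forces $u>0$, and $|v|\ge|u|$ forces $v<0$. The case $u=v$ is covered by the convention in Section~\ref{sec:prelim}. Therefore
\[
F\cdot\hd_m(\kappa_m^*)=\max_{s}|\hd_m(\kappa_m^s)| .
\]
The right side is at most $D+\Delta_m$. By~\eqref{eq:basic}, with $s$ chosen so that $s\,d(\kappa)=|d(\kappa)|$, it is at least $|d(\kappa)|-\Delta_m-\lambda\,a_m(\kappa)^2$. This proves~\eqref{eq:sandwich}.

Fix $\kappa$ and condition on the data. Exchanging the last two coordinates of every augmented triple preserves their joint law and reverses the sign of $a_m(\kappa)$. So $a_m(\kappa)$ has conditional mean zero, and~\eqref{eq:bd} gives $\Pr(|a_m(\kappa)|>t)\le2e^{-mt^2/(8b^2)}$ after averaging over the data. By the Borel--Cantelli lemma, $a_m(\kappa)\to0$ almost surely.

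Now~\eqref{eq:sandwich} and Lemma~\ref{lem:uniform} show that, for each fixed $\kappa$, almost surely
\[
|d(\kappa)|\ \le\ \liminf_{m\to\infty}F\cdot\hd_m(\kappa_m^*)\ \le\ \limsup_{m\to\infty}F\cdot\hd_m(\kappa_m^*)\ \le\ D .
\]
Applying this to a sequence of kernels along which $|d(\kappa)|\to D$ proves the theorem.
\end{proof}

\section{Relevant Work}\label{app:related}

The AMD, its estimator and Theorem~\ref{thm:main} are due to Zhou et al.~\cite{AMD}. Comparing an empirical optimizer with a fixed competitor is the standard argument for $M$-estimators, and they use it at a population optimizer.

Lemma~\ref{lem:uniform} is a case of the uniform law of Arcones and Gin\'e~\cite{AG}, whose work builds on decoupling~\cite{dlP} and randomization; see~\cite[Chapters~3 and~5]{dlPG}. Inequalities of the type in Lemma~\ref{lem:split} belong to that theory. Our contribution is the direct derivation from~\eqref{eq:id} and the resulting short proof of Theorem~\ref{thm:main}. The earlier uniform law of Nolan and Pollard~\cite{NP} uses a doubled sample and reverse submartingales, with covering conditions for measures other than the one defining $e_m$.

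Random partitions combined with Jensen's inequality are a known tool. They appear in the selector proof of decoupling~\cite[Section~6.1]{Ver}, which goes back to Bourgain and Tzafriri, and in~\cite[Lemma~2.3]{RS}. Those arguments keep the pairs that \emph{cross} the partition. Ours keeps the pairs \emph{within} each part and subtracts, which introduces the signs in the same step. Gin\'e and Zinn~\cite{GZ} also relate randomized $U$-statistics to sums over subsamples by elementary identities, in order to bound the former by the latter. The conditional net argument in Lemma~\ref{lem:uniform} is the classical one for empirical processes~\cite[Chapter~II]{Pol}, and applying bounded differences to the supremum is standard in learning theory~\cite{BM}.

Other approaches to uniform convergence start from different hypotheses. Hoeffding's averaging over permutations, as used in~\cite{CLV}, requires control of the class on $\lfloor m/2\rfloor$ disjoint pairs, which an $e_m$-net does not provide. The bounds of Liu et al.~\cite{Liu} use a Lipschitz parametrization of the kernels, and those of Maurer and Pontil~\cite{MP} use Lipschitz properties of the statistic. Assumption~\ref{ass} includes neither condition.

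\end{document}
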